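\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\title{Age Violation Exponents of Optimal Status Updating in Integrated Sensing and Communication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the age of information (AoI) becomes large when an integrated sensing and communication (ISAC) base station minimizes expected AoI plus operating cost. We use the single-source model of Zanni, Assaad, and Soleymani, in which each slot is spent on sensing, on communication, or on a joint operation. All three modes are unreliable. We assume that the joint mode is strictly less reliable than sensing and that sensing is no more reliable than communication. The criterion is either discounted, with any discount factor, or the long-run average. We find in closed form the exponential decay rate of the probability that the AoI reaches a level $A$ under the optimal policy. Without the joint mode, this rate is the best that any policy can achieve. With the joint mode, it can be smaller by an arbitrarily large factor, because large ages are then produced by a geometric cascade of samples that are overwritten before delivery. At the transition between the two regimes, the probability carries a factor $\exp(\Theta(\log^2A))$ of the kind found in Mahler's partition problem. The same analysis gives the exact exponential rate of the error caused by truncating the state space. In the cascade regime, we also find the exact exponent of the smallest extra cost needed to enforce any violation exponent strictly between that of the optimal policy and the best possible one.
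\end{abstract}

\section{Introduction}\label{sec:introduction}

A remote monitor can act only on the last status update it has received. The age of information (AoI) \cite{kaul} is the time since that update was generated, and most work on scheduling minimizes its expected value. In remote driving or industrial supervision, however, the damage is done in the rare periods in which the age is far above its mean. It is therefore important to know how often a policy designed for the mean produces such periods.

In an integrated sensing and communication (ISAC) system, one base station both acquires and delivers the updates. Soleymani, Assaad, and Baras \cite{soleymani} studied the choice between sensing and communication and proved that a monotone switching curve is optimal. Zanni, Assaad, and Soleymani \cite{zanni} added a joint mode, which delivers the stored sample while acquiring a new one. Under an upper bound on the discount factor $\gamma$, they showed that two thresholds describe the optimal policy. They also bounded the discounted occupancy of the ages $A,A+1,\dots$ by $\gamma^{A-1}$, and deduced that clipping the ages at $A$ changes the optimal cost per slot by at most $\gamma^A/(1-\gamma)$ \cite[Lemma 11 and Theorem 2]{zanni}. These bounds use only the fact that the age grows by at most one per slot. They do not depend on the channels, and they give no information as $\gamma\to1$.

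This paper asks how likely a large age really is under the optimal ISAC policy. Sensing is the weaker of the two basic operations, so one may expect that a large age is most likely caused by one long run of sensing failures. One may also expect that an additional mode can only help. Both expectations can fail. If the joint mode is reliable enough and the age is large, the optimal policy handles a new sample in three stages. It first transmits the sample, then switches to the joint mode, and finally gives up and senses. If only the last attempt succeeds, the sample is overwritten without having been delivered, and the cycle restarts with the age multiplied by a constant. A cascade of $O(\log A)$ such cycles reaches the level $A$ while spending a fixed fraction of its time in the least reliable mode. It can be exponentially more likely than a single run of sensing failures.

Age tails have been studied in other settings. Violation probabilities in one-hop and two-hop queues are bounded in \cite{champati}, and tail-risk measures of the age are optimized directly in \cite{li}. For single-hop erasure channels, serving the oldest user attains the optimal large-deviation exponent of the maximum age \cite{srivastava}. The closest model is the half-duplex relay of Gu \emph{et al.} \cite{gu}, which has the two-mode dynamics of \cite{soleymani}. They analyze the age distribution of a heuristic policy with two fixed thresholds. Exponential bounds on truncation errors are known for remote estimation problems \cite{luo}. We are not aware of a result on the exact tail exponent of the optimal policy in either the two-mode or the three-mode model.

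A conflict between mean and tail is well known for response times in queues. Scully and van Kreveld \cite{scully} show that the mean-optimal Gittins policy can have a suboptimal decay rate. They improve its tail through a small modification of the policy, and our policy in Section \ref{sec:constraint} follows the same idea. We also use the standard device of approximating a value function at large states by that of a simpler problem \cite{meyn}, and the vanishing-discount method \cite{sennott}. The series that governs our critical case goes back to Mahler \cite{mahler} and de Bruijn \cite{debruijn}.

\subsection{Contributions and Organization}

All results concern one source and the reliability ordering \eqref{eq:ordering}. They hold for all nonnegative action costs, for every discount factor, and for the average cost.
\begin{itemize}
\item We compute the violation exponent $\theta$ of the optimal policy in closed form. It does not depend on the action costs. We determine exactly when it is smaller than the best achievable exponent, and show that the ratio of the two can be arbitrarily close to zero. At the transition we identify a superpolynomial correction, up to a polynomial factor.
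\item We show that the truncation error is $(\gamma e^{-\theta})^{A+o(A)}$, with the same lower-order terms. This replaces the rate $\gamma^A$ of \cite{zanni} by the exact one, and it includes the average cost.
\item When $\theta$ is not the best exponent, we constrain the violation probability to be at most $e^{-rA}$, for $r$ strictly between the two. We find the smallest extra cost over all causal policies up to a polynomial factor. A policy with one additional bit of memory attains it to this accuracy.
\end{itemize}

Section \ref{sec:formulation} describes the model. Section \ref{sec:tail} treats the violation probability and the truncation error, and Section \ref{sec:constraint} treats the constrained problem. Section \ref{sec:numerical} evaluates the formulas, and Section \ref{sec:conclusions} contains closing remarks. The technical proofs are in the appendices.

\section{Problem Formulation}\label{sec:formulation}

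\subsection{System Model}

We use the single-source model of \cite{zanni}. A base station stores one sample of a physical process and serves a remote monitor. In slot $k$ it chooses an action $u_k\in\{0,1,2\}$. Action $u$ costs $c_u\ge0$ and, given the past, succeeds with probability $\lambda_u$. A successful action $0$ ($\mathsf{sense}$) replaces the stored sample by a new one. A successful action $1$ ($\mathsf{comm}$) delivers the stored sample to the monitor. A successful action $2$ ($\mathsf{joint}$) delivers the stored sample and then replaces it. A failure has no effect. Outcomes are known at the end of the slot, and a \emph{policy} is any causal, possibly randomized, rule for choosing actions.

\begin{assumption}
The success probabilities satisfy
\begin{equation}\label{eq:ordering}
0<\lambda_2<\lambda_0\le\lambda_1<1 .
\end{equation}
\end{assumption}

\begin{remark}
This is the ordering of \cite{zanni}, except that we exclude the boundary case $\lambda_2=\lambda_0$. We do not need the ordering of the costs or the bound on the discount factor imposed there, and we do not use the threshold theorem of \cite{zanni}.
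\end{remark}

\subsection{Freshness Metric}

Let $m_k$ and $b_k$ be the ages at the monitor and at the base station at the start of slot $k$. The state $S_k=(m_k,b_k)$ starts at $S_0=(1,1)$ and satisfies $m_k\ge b_k\ge1$. From $s=(m,b)$, the next state is
\begin{equation}\label{eq:dynamics}
S'=\begin{cases}
(m+1,1), & \text{after a successful action }0,\\
(b+1,b+1), & \text{after a successful action }1,\\
(b+1,1), & \text{after a successful action }2,\\
(m+1,b+1), & \text{after a failure.}
\end{cases}
\end{equation}
In particular, $m_k\le k+1$. We write $d=m-b$ and call it the \emph{gap}. Failures leave the gap unchanged.

Our object is the \emph{violation probability} $\Pr(m_k\ge A)$ for large integers $A$. Define the failure rates
\[
\ell_u:=-\log(1-\lambda_u),\qquad\text{so that}\qquad \ell_2<\ell_0\le\ell_1 .
\]
Logarithms are natural. The symbols $C$ and $\epsilon$ denote positive constants that may change from line to line. Unless stated otherwise, these and the constants in $O(\cdot)$ depend only on the model parameters, including the discount factor.

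The \emph{alternating policy} senses when $d=0$ and communicates when $d>0$. It provides the following elementary benchmark, which shows that $\ell_0$ is the best achievable exponent.

\begin{proposition}\label{prop:benchmark}
Let $k\ge A-1$. Every policy satisfies $\Pr(m_k\ge A)\ge e^{-\ell_0(A-1)}$. The alternating policy satisfies $\Pr(m_k\ge A)\le CA^2e^{-\ell_0A}$.
\end{proposition}

\begin{proof}
In each slot, a new sample is acquired with conditional probability at most $\lambda_0$. If none is acquired in the $A-1$ slots before time $k$, then $m_k\ge b_k\ge A$. This proves the first claim.

Under the alternating policy, any three successive successes include an acquisition followed by its delivery. Hence $m_k\ge A$ allows at most two successes in the preceding $A-1$ slots. Each slot succeeds with conditional probability at least $\lambda_0$, so comparison with a binomial variable gives
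\begin{equation}\label{eq:binomial}
\Pr(\text{at most two successes in $n$ given consecutive slots})\le C(n+1)^2e^{-\ell_0n}.
\end{equation}
Taking $n=A-1$ proves the second claim.
\end{proof}

\subsection{Performance Criterion and Optimization Problem}

Fix $\gamma\in(0,1]$. For a nonnegative sequence $(x_k)$, let
\[
\langle x_k\rangle:=(1-\gamma)\sum_{k\ge0}\gamma^kx_k\quad\text{if }\gamma<1,
\qquad
\langle x_k\rangle:=\limsup_{n\to\infty}\frac1n\sum_{k<n}x_k\quad\text{if }\gamma=1 .
\]
For $A\in\mathbb N\cup\{\infty\}$, write $m\wedge A=\min\{m,A\}$ and define
\[
J_A(\pi):=\bigl\langle\E^\pi[(m_k\wedge A)+c_{u_k}]\bigr\rangle,\qquad J_A^*:=\inf_\pi J_A(\pi).
\]
The case $A=\infty$ is the original problem, and we then omit the subscript. For finite $A$, the clipped state $(m_k\wedge A,b_k\wedge A)$ is itself a controlled Markov chain. It is the truncated model of \cite{zanni}, and $J_A^*$ is its optimal cost per slot.

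For all large $A$, including $A=\infty$, there is a function $h_A\ge0$ of the clipped state, with $h_A(1,1)=0$, such that the Bellman residual
\begin{equation}\label{eq:residual}
\Delta_A(s,u):=(m\wedge A)+c_u+\gamma\E[h_A(S')\mid s,u]-h_A(s)-J_A^*
\end{equation}
satisfies $\min_u\Delta_A(s,u)=0$ at every state. For $\gamma<1$, we take $h_A=V_A-V_A(1,1)$, where $V_A$ is the optimal total discounted cost. For $\gamma=1$, we take any pointwise limit of these functions along a sequence $\gamma\uparrow1$. Appendix \ref{app:value} justifies this step.

An \emph{optimal policy} $\pi^*$ is any stationary deterministic policy with $\Delta(s,\pi^*(s))=0$ for all $s$. Similarly, $\pi_A$ denotes any stationary deterministic function of the clipped state with $\Delta_A(s,\pi_A(s))=0$ for all $s$.

\section{Violation Probability of the Optimal Policy}\label{sec:tail}

\subsection{The Violation Exponent}

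Put
\[
\nu:=\frac{1-\gamma}{\gamma},\quad p_u:=\nu+\lambda_u,\quad \Lambda:=\nu+\lambda_0+\lambda_1,\quad
\chi:=\Lambda\lambda_2-\lambda_0\lambda_1,\quad
\lambda_J:=\frac{\lambda_0\lambda_1\Lambda}{\lambda_0\Lambda+\lambda_1p_1}.
\]
Define two slopes by
\begin{equation}\label{eq:slopes}
(\sigma_1,\sigma_2):=
\begin{cases}
\left(\dfrac{(\lambda_1-\lambda_2)p_0p_1}{\lambda_1\chi},\ \dfrac{\chi}{\lambda_1(\lambda_0-\lambda_2)}\right), & \text{if }\lambda_2>\lambda_J,\\[3mm]
\left(\dfrac{p_1}{\lambda_0},\ \dfrac{p_1}{\lambda_0}\right), & \text{if }\lambda_2\le\lambda_J .
\end{cases}
\end{equation}
Lemma \ref{lem:cones} will show that, during a run of failures with gap $d$, the optimal policy communicates until $b\approx\sigma_1d$, uses the joint mode until $b\approx\sigma_2d$, and senses afterwards. The first two stages multiply the monitor age by $\kappa$ and have mean failure rate $\bar\ell$, where
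\begin{equation}\label{eq:theta}
\kappa:=1+\sigma_2,\qquad \bar\ell:=\ell_2+(\ell_1-\ell_2)\frac{\sigma_1}{\sigma_2}.
\end{equation}

\begin{theorem}\label{th:tail}
Assume \eqref{eq:ordering}, and let $\gamma\in(0,1]$. Under every optimal policy $\pi^*$, as $A\to\infty$ and uniformly in $k\ge A-1$,
\[
\log\Pr(m_k\ge A)=
\begin{cases}
-\ell_0A+O(1), & \text{if }\bar\ell>\ell_0,\\[1mm]
-\ell_0A+\dfrac{\log^2(A/\log A)}{2\log\kappa}+O(\log A), & \text{if }\bar\ell=\ell_0,\\[3mm]
-\bar\ell A+O(\log A), & \text{if }\bar\ell<\ell_0 .
\end{cases}
\]
\end{theorem}

The violation exponent is therefore
\[
\theta:=\min\{\ell_0,\bar\ell\}.
\]
We abbreviate the right-hand side in Theorem \ref{th:tail} as $-\theta A+\Phi(A)+O(\zeta(A))$. Here $\Phi(A):=\log^2(A/\log A)/(2\log\kappa)$ if $\bar\ell=\ell_0$, and $\Phi:=0$ otherwise. The error scale is $\zeta(A):=1$ if $\bar\ell>\ell_0$, and $\zeta(A):=\log A$ otherwise.

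\begin{corollary}\label{cor:joint}
Assume \eqref{eq:ordering}, and fix $\gamma\in(0,1]$.
\begin{enumerate}
\item If $\lambda_2\le\lambda_J$, then $\theta=\ell_0$. If action $2$ is removed, Theorem \ref{th:tail} holds with $\bar\ell=\ell_1$ and $\kappa=1+p_1/\lambda_0$, so the exponent is again $\ell_0$.
\item If $\lambda_0=\lambda_1$, then $\bar\ell=\ell_0$ for all $\lambda_2\le\lambda_J$, and $\theta<\ell_0$ for all $\lambda_2>\lambda_J$.
\item The infimum of $\theta/\ell_0$ over the success probabilities is zero.
\end{enumerate}
\end{corollary}

\begin{remark}
The middle case of Theorem \ref{th:tail} includes the two-mode system with equally reliable links, for which $\kappa=2$ under the average cost. For integer $\kappa$, the function $\Phi(A)$ is the leading term in de Bruijn's formula \cite{debruijn} for the logarithm of the number of partitions of $A$ into powers of $\kappa$.
\end{remark}

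\subsection{Proof of Theorem \ref{th:tail}}

The proof has three steps. We first locate the optimal action regions to within a bounded distance. We then bound the occupation measure of an excursion to large ages. Finally, we construct outcome sequences whose total probability matches this bound.

\subsubsection{Action Regions at Large Ages}

When the ages are large, their growth over a few slots hardly matters. Consider the \emph{frozen problem}, in which the cost of a slot is the first coordinate, a failure leaves the state unchanged, and a success of action $u$ applies the map
\[
R_0(m,b)=(m,0),\qquad R_1(m,b)=(b,b),\qquad R_2(m,b)=(b,0).
\]
For real $m\ge b\ge0$, let $F:=\min\{F_0,F_1,F_2\}$, where
\[
\gamma F_0:=\frac{\Lambda m}{p_0p_1},\qquad
\gamma F_1:=\frac{m}{p_1}+\frac{\lambda_1\Lambda b}{p_0p_1^2},\qquad
\gamma F_2:=\frac{m}{p_2}+\frac{\lambda_2b}{p_1p_2}.
\]
Substituting $m=d+b$ gives
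\begin{subequations}\label{eq:differences}
\begin{align}
\gamma(F_0-F_1)&=\frac{\lambda_1(p_1d-\lambda_0b)}{p_0p_1^2},\label{eq:F01}\\
\gamma(F_0-F_2)&=\frac{\chi d-\lambda_1(\lambda_0-\lambda_2)b}{p_0p_1p_2},\label{eq:F02}\\
\gamma(F_2-F_1)&=\frac{(\lambda_1-\lambda_2)p_0p_1d-\lambda_1\chi b}{p_0p_1^2p_2}.\label{eq:F21}
\end{align}
\end{subequations}
Thus $F=F_1$ when $b=0$, and $F=F_0$ when $d=0$. It follows that $\gamma p_uF_u(s)=m+\gamma\lambda_uF(R_us)$. Since $\gamma p_u=1-\gamma(1-\lambda_u)$, we obtain
\begin{equation}\label{eq:frozen}
m+\gamma\lambda_uF(R_us)+\gamma(1-\lambda_u)F(s)-F(s)=\gamma p_u\bigl(F_u(s)-F(s)\bigr).
\end{equation}
The minimum of the right-hand side over $u$ is zero, so $F$ solves the Bellman equation of the frozen problem. The next lemma shows that $F$ approximates the true value function, uniformly in the truncation level.

\begin{lemma}\label{lem:value}
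There is an $A_0$ such that, for $A_0\le A\le\infty$, we have $J_A^*\le C$ and
\begin{equation}\label{eq:value}
|h_A(m,b)-F(m,b)|\le C\qquad\text{whenever }m\le A .
\end{equation}
Moreover, every policy satisfies
\begin{equation}\label{eq:regret}
J_A(\pi)-J_A^*=\bigl\langle\E^\pi\Delta_A(S_k,u_k)\bigr\rangle .
\end{equation}
\end{lemma}

\emph{Proof.} See Appendix \ref{app:value}.

\begin{lemma}\label{lem:cones}
The slopes satisfy $0<\sigma_1\le\sigma_2<\infty$, with $\sigma_1<\sigma_2$ exactly when $\lambda_2>\lambda_J$. There is a positive integer $D$, independent of $A\in[A_0,\infty]$, such that $m\le A$ and $\Delta_A(s,u)\le1$ imply
\begin{equation}\label{eq:regular}
\begin{cases}
b\le\sigma_1d+D, & \text{if }u=1,\\
\sigma_1d-D\le b\le\sigma_2d+D, & \text{if }u=2,\\
b\ge\sigma_2d-D, & \text{if }u=0 .
\end{cases}
\end{equation}
\end{lemma}

\emph{Proof.} See Appendix \ref{app:cones}.

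We call an action \emph{regular} at $s$ if it satisfies \eqref{eq:regular}, and a policy regular if it uses only regular actions. Every optimal policy is regular.

\subsubsection{Failure Runs and Excursions}

Let $I(d,b)$ be the continuous piecewise linear function of $b\ge0$ with $I(d,0)=0$ and with slope $\ell_1$ on $[0,\sigma_1d]$, slope $\ell_2$ on $[\sigma_1d,\sigma_2d]$, and slope $\ell_0$ afterwards. If $j$ is farther than $D$ from both break points, only one action is regular at $(d+j,j)$, and its failure rate is the slope of $I$ at $j$. Hence, for any choice of regular actions $u(j)$ at the states $(d+j,j)$,
\begin{equation}\label{eq:run}
\prod_{j=1}^{b-1}(1-\lambda_{u(j)})=e^{-I(d,b)+O(1)},
\end{equation}
uniformly in $d\ge0$ and $b\ge1$. The function $I(d,\cdot)$ is concave on $[0,\sigma_2d]$, and $I(d,\sigma_2d)=\bar\ell\sigma_2d$. Therefore
\begin{align}
I(d,b)-\theta b&=(\bar\ell-\theta)\sigma_2d+(\ell_0-\theta)(b-\sigma_2d) &&\text{for }b\ge\sigma_2d,\label{eq:I-exact}\\
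I(d,b)-\theta b&\ge(\bar\ell-\theta)\min\{b,\sigma_2d\}\ge0 &&\text{for all }b\ge0.\label{eq:I-lower}
\end{align}

Fix an integer $M>D$ with $\sigma_1(M-1)>D+1$. For $m\ge M$, only action $1$ is regular at $(m,1)$, and only action $0$ is regular at $(m,m)$. Define
\[
\K:=\{(m,b):1\le b\le m\le M\},\qquad \tau:=\min\{t\ge1:S_t\in\K\}.
\]

\begin{lemma}\label{lem:return}
Suppose that a policy always uses action $1$ at $(m,1)$ and action $0$ at $(m,m)$ for $m\ge M$. Then $\Pr_s(\tau>t)\le Ce^{-\epsilon t}$ for every initial state $s$ and every $t\ge0$.
\end{lemma}

\begin{proof}
After a success, the state has the form $(m,1)$ or $(m,m)$. If it is not in $\K$, at most two further consecutive successes lead to $(2,2)\in\K$. Thus $\Pr_s(\tau>3j)\le(1-\min_u\lambda_u^3)^j$.
\end{proof}

The lemma applies to regular policies, to the alternating policy, and to $\pi_A$ for $A\ge\max\{A_0,M\}$.

For a regular stationary deterministic policy, define the excursion measure
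\[
G(s):=\sum_{s_0\in\K}\ \sum_{t\ge0}\Pr\nolimits_{s_0}(S_t=s,\ \tau>t).
\]
Decomposing at the last visit to $\K$ gives, for every $k$,
\begin{equation}\label{eq:last-visit}
\Pr(S_k=s)=\sum_{t=0}^{k}\sum_{s_0\in\K}\Pr(S_{k-t}=s_0)\Pr\nolimits_{s_0}(S_t=s,\ \tau>t)\le G(s).
\end{equation}
We also need a variant. For $L>M$, call $t$ an \emph{$L$-crossing} if $m_t=L$ for the first time since the last visit to $\K$. Suppose that, after each visit to $\K$, a second policy agrees with the given one at least until the monitor age reaches $L$. The same decomposition shows that, under the second policy,
\begin{equation}\label{eq:crossing}
\Pr(t\text{ is an $L$-crossing and }S_t=s)\le G(s).
\end{equation}

\begin{lemma}\label{lem:upper}
Uniformly over regular stationary deterministic policies, for all large $A$,
\[
G(\{m\ge A\})\le e^{-\theta A+\Phi(A)+C\zeta(A)}.
\]
If $\bar\ell<\ell_0$, then every state also satisfies
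\begin{equation}\label{eq:pointwise}
G(m,b)\le Cm^Ce^{-\theta d-I(d,b)} .
\end{equation}
\end{lemma}

\emph{Proof.} See Appendix \ref{app:upper}.

\subsubsection{Cascades of Undelivered Samples}

The matching lower bound comes from paths on which every success occurs in the sensing region, so that nothing is delivered.

\begin{lemma}\label{lem:lower}
Fix an integer $M_1\ge1$, and put $\beta:=\sigma_2/\kappa$. Start any regular policy, not necessarily stationary or deterministic, at a state with monitor age $m\le M_1$. For all large $n$,
\[
\Pr\bigl(m_{n-m}=n,\ b_{n-m}\ge\beta n\bigr)\ge e^{-\theta n+\Phi(n)-C\zeta(n)} .
\]
The constant $C$ and the required size of $n$ may depend on $M_1$, but not on the policy.
\end{lemma}

\emph{Proof.} See Appendix \ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{th:tail}]
The upper bound follows from \eqref{eq:last-visit} and Lemma \ref{lem:upper}. It provides an $M_1$ with $\Pr(m_t\le M_1)\ge1/2$ for all $t$. Take $t=k-A+1$. On the event $m_t\le M_1$, apply Lemma \ref{lem:lower} from time $t$ with $n=m_t+A-1$. The age $n$ is then reached at time $k$, and $A\le n<A+M_1$. This gives the lower bound.
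\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:joint}]
By \eqref{eq:theta} and Lemma \ref{lem:cones}, we have $\bar\ell=\ell_1$ if $\lambda_2\le\lambda_J$, and $\bar\ell<\ell_1$ otherwise. This proves the second claim and the first part of the first claim. No step in the proof of Theorem \ref{th:tail} requires action $2$ to be available. Without it, take $F=\min\{F_0,F_1\}$ and $\sigma_1=\sigma_2=p_1/\lambda_0$, and delete the terms for action $2$.

For the third claim, fix an integer $n\ge2$, and set $\lambda_0=\lambda_1=1-\delta^n$ and $\lambda_2=1-\delta$. As $\delta\to0$, we have $\lambda_J\to(\nu+2)/(2\nu+3)<1$ and $\chi\to\nu+1$. Hence
\[
\frac{\sigma_1}{\sigma_2}=\frac{(\lambda_0-\lambda_2)(\lambda_1-\lambda_2)p_0p_1}{\chi^2}\to0 .
\]
Since $\ell_0=\ell_1=n\ell_2$, the ratio $\theta/\ell_0$ tends to $1/n$.
\end{proof}

\subsection{Exact Rate of the Truncation Error}

Lemma \ref{lem:cones} holds uniformly in $A$, so the excursion bound also applies to the policy computed on the truncated model. This gives matching bounds on the truncation error.

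\begin{theorem}\label{th:truncation}
Assume \eqref{eq:ordering}, and let $\gamma\in(0,1]$. As $A\to\infty$,
\[
J^*-J_A^*=\bigl(\gamma e^{-\theta}\bigr)^Ae^{\Phi(A)+O(\zeta(A))}.
\]
The loss $J(\pi_A)-J^*$ from running $\pi_A$ on the original system satisfies the same upper bound.
\end{theorem}

\begin{proof}
The two stage costs differ by $(m_k-A)^+$, which vanishes for $k<A$. Hence every policy satisfies
\begin{equation}\label{eq:sandwich}
\gamma^A\inf_{k\ge A}\E^\pi(m_k-A)^+\le J(\pi)-J_A(\pi)\le\gamma^A\sup_k\E^\pi(m_k-A)^+ .
\end{equation}
Since $J^*-J_A^*\ge J(\pi^*)-J_A(\pi^*)$, the lower bound follows from Theorem \ref{th:tail} at level $A+1$.

For the upper bound, both $J^*-J_A^*$ and $J(\pi_A)-J^*$ are nonnegative, and their sum is $J(\pi_A)-J_A(\pi_A)$. Let $G$ be the excursion measure of the policy that uses $\pi_A$ for $m\le A$ and $\pi^*$ for $m>A$. This policy is regular. Under $\pi_A$, the event $m_k>A$ requires an $A$-crossing at some time $k-j$ with no later visit to $\K$ up to time $k$. In that case $m_k-A\le j$. By \eqref{eq:crossing} and Lemma \ref{lem:return},
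\[
\E^{\pi_A}(m_k-A)^+\le G(\{m=A\})\sum_{j\ge1}Cje^{-\epsilon j}.
\]
Lemma \ref{lem:upper} and \eqref{eq:sandwich} complete the proof.
\end{proof}

The smallest level that achieves a per-slot tolerance $\varepsilon$ is therefore
\begin{equation}\label{eq:level}
A(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\theta+\log(1/\gamma)}\qquad\text{as }\varepsilon\to0 .
\end{equation}
The denominator exceeds $\ell_2$ for every $\gamma$. The sufficient level given in \cite{zanni} has denominator $\log(1/\gamma)$, which vanishes as $\gamma\to1$. That criterion has explicit constants, however, while \eqref{eq:level} is asymptotic.

\section{Scheduling Under a Violation Constraint}\label{sec:constraint}

In this section, we assume $\theta<\ell_0$ and ask what it costs to improve the tail. For a target exponent $r$, define
\[
\mathcal R_A(r):=\inf\Bigl\{J(\pi)-J^*:\ \sup_k\Pr\nolimits^\pi(m_k\ge A)\le e^{-rA}\Bigr\},
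\]
where the infimum is over all policies. For $r<\theta$ and large $A$, Theorem \ref{th:tail} gives $\mathcal R_A(r)=0$. For $r>\ell_0$ and large $A$, Proposition \ref{prop:benchmark} shows that the constraint is infeasible. The next theorem covers the open interval between these values. Constants in this section may also depend on $r$.

\begin{theorem}\label{th:tradeoff}
Assume \eqref{eq:ordering} and $\bar\ell<\ell_0$. Let $\gamma\in(0,1]$ and $\theta<r<\ell_0$, and put
\begin{equation}\label{eq:x}
x(r):=\min\left\{\frac{\ell_1-r}{\ell_1-\theta},\ \frac{\ell_0-r}{(\beta\ell_0-\theta)^+}\right\}\in(0,1),
\end{equation}
where $\beta=\sigma_2/\kappa$ and a fraction with zero denominator is $+\infty$. Then, as $A\to\infty$,
\[
\log\mathcal R_A(r)=-\bigl(\theta+\log(1/\gamma)\bigr)\,x(r)A+O(\log A).
\]
\end{theorem}

The level $x(r)A$ is how far a cascade can be allowed to run. At the end of a cascade stage, the stored sample has a fraction $\beta$ of the monitor's age. A violation then follows if either no delivery or no acquisition succeeds for long enough. These two events produce the two terms in \eqref{eq:x}. We prove the upper and lower bounds in turn.

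\subsection{The Guarded Policy}

For $L>M$, the \emph{guarded policy} follows $\pi^*$ until the monitor age reaches $L$. It then follows the alternating policy until the state enters $\K$, and resumes $\pi^*$. Its alternating periods begin exactly at the $L$-crossings.

\begin{proof}[Proof of the upper bound in Theorem \ref{th:tradeoff}]
Let $G$ be the excursion measure of $\pi^*$. The residual $\Delta$ vanishes outside the alternating periods, and in particular before time $L-1$. Lemma \ref{lem:value} gives $\Delta(s,u)\le Cm$. By \eqref{eq:regret}, \eqref{eq:crossing}, and Lemmas \ref{lem:return} and \ref{lem:upper}, the excess cost of the guarded policy is, for large $L$, at most
\begin{equation}\label{eq:guard-cost}
\gamma^{L-1}G(\{m=L\})\sum_{j\ge0}C(L+j)e^{-\epsilon j}\le L^C\bigl(\gamma e^{-\theta}\bigr)^L .
\end{equation}

Now let $A>L$. Start the alternating policy at $(L,b)$, and consider the event $m_j\ge A$. If $b<L$ and the first $j$ slots all fail, the event requires $j\ge A-L$, and this case has probability at most $e^{-\ell_1(A-L)}$. In every other case $m_j\le b+j$. The event then requires $j\ge A-b$ and at most two successes in the last $A-b$ slots, whose probability is bounded by \eqref{eq:binomial}. We use these bounds for $j\le C'A$ and Lemma \ref{lem:return} for larger $j$, with $\epsilon C'\ge\ell_0$. This gives
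\[
\sum_{j\ge0}\Pr\nolimits_{(L,b)}(m_j\ge A,\ \tau>j)\le CA^3\bigl(e^{-\ell_1(A-L)}+e^{-\ell_0(A-b)}\bigr).
\]
Under the guarded policy, a violation can occur only in an alternating period. Write $d=L-b$ and $\psi(b):=\theta d+I(d,b)$. By \eqref{eq:crossing} and \eqref{eq:pointwise},
\[
\sup_k\Pr(m_k\ge A)\le A^C\max_{1\le b\le L}e^{-\psi(b)}\bigl(e^{-\ell_1(A-L)}+e^{-\ell_0(A-b)}\bigr).
\]

By \eqref{eq:I-lower}, $\psi(b)\ge\theta L$. For $b\le\beta L$, this gives $\psi(b)-\ell_0b\ge(\theta-\beta\ell_0)L$. For $b\ge\beta L$, we have $b\ge\sigma_2d$ and $\kappa d\le L$, and \eqref{eq:I-exact} gives $\psi(b)-\ell_0b=(\theta-\beta\ell_0)\kappa d$. In both cases, $\psi(b)-\ell_0b\ge-(\beta\ell_0-\theta)^+L$. Therefore
\begin{equation}\label{eq:guard-tail}
\sup_k\Pr(m_k\ge A)\le A^C\Bigl(e^{-\ell_1A+(\ell_1-\theta)L}+e^{-\ell_0A+(\beta\ell_0-\theta)^+L}\Bigr).
\end{equation}
Take $L=\lfloor x(r)A-C_1\log A\rfloor$ with a sufficiently large constant $C_1$. By \eqref{eq:x} and $r<\ell_0$, the right-hand side of \eqref{eq:guard-tail} is at most $e^{-rA}$ for large $A$. The guarded policy is thus feasible, and \eqref{eq:guard-cost} gives the claimed bound.
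\end{proof}

\begin{remark}
For any fixed $L>M$, \eqref{eq:guard-tail} shows that the guarded policy has the best possible exponent $\ell_0$. By \eqref{eq:guard-cost}, its excess cost is exponentially small in $L$.
\end{remark}

\subsection{A Converse for All Causal Policies}

A feasible policy must interrupt most long cascades. It can do so only through an irregular action, and each such action has a Bellman residual greater than one.

\begin{proof}[Proof of the lower bound in Theorem \ref{th:tradeoff}]
Let $\pi$ be feasible. We may assume $J(\pi)\le J^*+1$. Put $M_1=\lceil2J^*+2\rceil$ and $L=\lceil x(r)A+C_1\log A\rceil$, so that $L<A$ for large $A$. Let $q:=L^{-C}e^{-\theta L}$ be the lower bound of Lemma \ref{lem:lower} for $n=L$.

Fix a time $t$. Let $B_t$ be the event that $\pi$ takes an irregular action in one of the slots $t,\dots,t+L-1$. Let $H_t$ be the event that $m_t\le M_1$ and that, at time $t+L-m_t$, the state is $(L,b)$ with $b\ge\beta L$. Consider the modified policy that switches permanently to $\pi^*$ as soon as $\pi$ proposes an irregular action at or after time $t$. It is regular from time $t$ on, and it can be coupled to agree with $\pi$ until the switch. Applying Lemma \ref{lem:lower} to it, conditionally on the history up to time $t$, gives
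\begin{equation}\label{eq:dichotomy}
\Pr\nolimits^\pi(B_t)+\Pr\nolimits^\pi(H_t)\ge q\Pr\nolimits^\pi(m_t\le M_1).
\end{equation}

From a state $(L,b)$, under any policy, there is no delivery in the next $A-L$ slots with probability at least $e^{-\ell_1(A-L)}$. Likewise, there is no acquisition in the next $A-b$ slots with probability at least $e^{-\ell_0(A-b)}$. Either event leads to a monitor age of at least $A$. Hence, given $H_t$, a violation occurs in $[t,t+2A]$ with probability at least $e^{-\Gamma}$, where
\[
\Gamma:=\min\{\ell_1(A-L),\ \ell_0(A-\beta L)\}.
\]
Feasibility and the union bound give $\Pr^\pi(H_t)\le(2A+1)e^{\Gamma-rA}$. Let $a>0$ be the denominator of a fraction that attains the minimum in \eqref{eq:x}. The corresponding term of $\Gamma$ yields
\[
\theta L+\Gamma\le rA-aC_1\log A .
\]
Thus $\Pr^\pi(H_t)\le q/4$ for large $A$, provided that $C_1$ is large enough.

By Lemma \ref{lem:cones}, an irregular action has $\Delta>1$. It now follows from \eqref{eq:dichotomy} that
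\[
\sum_{k=t}^{t+L-1}\E^\pi\Delta(S_k,u_k)\ge q\Bigl(\Pr\nolimits^\pi(m_t\le M_1)-\frac14\Bigr).
\]
If $\gamma<1$, take $t=0$. Then \eqref{eq:regret} gives $J(\pi)-J^*\ge\frac34(1-\gamma)\gamma^Lq$. If $\gamma=1$, Markov's inequality gives $\liminf_n n^{-1}\sum_{t<n}\Pr^\pi(m_t\le M_1)\ge1/2$. Averaging over $t$ and using \eqref{eq:regret} then gives $J(\pi)-J^*\ge q/(4L)$. Substituting the value of $L$ completes the proof.
\end{proof}

\section{Numerical Results}\label{sec:numerical}

Table \ref{tab:values} evaluates \eqref{eq:slopes} and \eqref{eq:theta} at the parameters used in \cite{zanni}. The first row is the single-source example of that paper. The other rows are its two source classes, each treated here as a single-source system. The entries are rounded values of the closed-form expressions and involve no simulation.

\begin{table}[ht]
\centering
\caption{Best exponent $\ell_0$, exponent $\theta$ of the optimal policy, and rate of the truncation error.}
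\label{tab:values}
\begin{tabular}{cccccccc}
\toprule
$\gamma$ & $(\lambda_0,\lambda_1,\lambda_2)$ & $\lambda_J$ & $\sigma_1$ & $\sigma_2$ & $\ell_0$ & $\theta$ & $\gamma e^{-\theta}$\\
\midrule
0.85 & $(0.75,0.95,0.65)$ & 0.540 & 0.650 & 5.34 & 1.386 & 1.287 & 0.235\\
0.50 & $(0.95,0.98,0.90)$ & 0.577 & 0.185 & 34.8 & 2.996 & 2.311 & 0.050\\
0.90 & $(0.95,0.98,0.90)$ & 0.632 & 0.104 & 18.5 & 2.996 & 2.312 & 0.089\\
0.50 & $(0.60,0.80,0.55)$ & 0.400 & 1.071 & 21.0 & 0.916 & 0.840 & 0.216\\
0.90 & $(0.60,0.80,0.55)$ & 0.443 & 0.577 & 8.78 & 0.916 & 0.852 & 0.384\\
\bottomrule
\end{tabular}
\end{table}

Every row has $\theta<\ell_0$. For all of these parameters, large ages are exponentially more likely under the optimal three-mode policy than under the optimal two-mode policy or under plain alternation.

In the first row, the truncation error decays at the exponential rate $0.235^A$, whereas the bound of \cite{zanni} decays as $0.85^A$. As the tolerance tends to zero, the level \eqref{eq:level} is about $8.9$ times smaller than the level prescribed there, which means about $80$ times fewer states. In the same row $\beta\ell_0<\theta$, so $x(r)>0.94$ for every $r\in(\theta,\ell_0)$. For large $A$, the guarded policy can thus follow $\pi^*$ up to $94\%$ of the violation level and still meet any such target.

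\section{Conclusions}\label{sec:conclusions}

We determined the age violation exponent of the optimal policy in the single-source three-mode ISAC model with $\lambda_2<\lambda_0\le\lambda_1$, under both discounted and average cost. The exponent is set by a competition between one long sensing outage and a cascade of undelivered samples. The joint mode cannot increase the optimal expected cost, but it can make the cascade dominant and so make the tail exponentially heavier. The same exponent gives the exact rate of the truncation error and of the cost of enforcing a stronger tail guarantee. The polynomial prefactors for $\bar\ell\le\ell_0$, explicit constants at finite $A$, and the multi-source problem remain open.

\appendices

\section{Proof of Lemma \ref{lem:value}}\label{app:value}

First let $\gamma<1$. The constants in this appendix do not depend on $\gamma$ or $A$. Costs are nonnegative and the action set is finite, so $V_A$ satisfies the Bellman equation and its minimizers are optimal. By Proposition \ref{prop:benchmark}, the alternating policy has bounded expected age. Hence $J_A^*=(1-\gamma)V_A(1,1)\le\rho$ for a constant $\rho$. Put $A_0:=\lceil\rho\rceil+1$ and $K:=\sum_{k\ge0}(\rho-k)^+$. The maps in \eqref{eq:dynamics} are coordinatewise monotone, so using the same actions and outcomes from two initial states shows that $h_A\ge0$.

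Run the frozen process $(x_k,y_k)$ alongside $S_k$, with the same initial state, actions, and outcomes. Let $T$ be the first time at which $x_k=0$. This is the first time at which the monitor holds a sample acquired after the start. For $k<T$, we have $m_k=x_k+k$. For $k\ge T$, the age $m_k$ is at most $k$ and does not depend on the initial state.

The frozen process visits only finitely many states. By \eqref{eq:frozen}, the minimum of $\E\sum_k\gamma^kx_k$ is therefore $F(s)$. It is attained by a rule that senses at the states $(x,x)$ and communicates at the states $(x,0)$, and this rule reaches $T$ after at most three successes. Since $\gamma p_u\ge\lambda_u$, the identity $\gamma p_uF_u(s)=m+\gamma\lambda_uF(R_us)$ shows that the coefficients of the $F_u$ are bounded uniformly in $\gamma$.

\emph{Lower bound.} Follow an optimal policy from $s=(m,b)$ with $m\le A$. Drop the action costs before $T$, and use $V_A(S_T)\ge V_A(1,1)$. Since $(1-\gamma^T)V_A(1,1)=J_A^*\sum_{k<T}\gamma^k$, also when $T=\infty$, we get
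\[
h_A(s)\ge\E\sum_{k<T}\gamma^k\bigl[\bigl((x_k+k)\wedge A\bigr)-\rho\bigr].
\]
With $A':=A-\rho\ge1$, the bracket is at least $(x_k\wedge A')-(\rho-k)^+$. Thus
\begin{equation}\label{eq:app-lower}
h_A(s)\ge\E\sum_{k<T}\gamma^k(x_k\wedge A')-K .
\end{equation}
Clipping at $A'$ commutes with the maps $R_u$. The right-hand side is therefore at least $F(m\wedge A',b\wedge A')-K\ge F(s)-C$.

\emph{Upper bound.} At $s=(1,1)$, inequality \eqref{eq:app-lower} shows that the optimal policy satisfies $\E\sum_{k<T}\gamma^k\le K$. From any other state $(m,b)$, use the actions that this policy would take on the same outcomes. The monitor ages differ by less than $m$ before $T$ and agree afterwards. Hence
\begin{equation}\label{eq:app-linear}
0\le h_A(m,b)\le Km .
\end{equation}
Now follow the optimal frozen rule from $s$ until $T$, and act optimally afterwards. Using $m_T\le T$ and \eqref{eq:app-linear},
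\[
h_A(s)\le F(s)+\E\bigl[T^2+T\max_uc_u+KT\bigr].
\]
Here $T$ is a sum of at most three geometric variables, so the expectation is at most $C$. This proves \eqref{eq:value} for $\gamma<1$.

\emph{Average cost and the identity \eqref{eq:regret}.} By \eqref{eq:app-linear} and a diagonal argument, $h_A$ converges pointwise along some sequence $\gamma\uparrow1$. Along a further subsequence, the optimal costs converge to a number $\rho_A\le\rho$. Each state has finitely many successors, and $F$ is continuous in $\gamma$. The Bellman equation, \eqref{eq:value}, and \eqref{eq:app-linear} therefore pass to the limit, with $\rho_A$ in place of $J_A^*$ in \eqref{eq:residual}. For $\gamma<1$, set $\rho_A=J_A^*$. In both cases, telescoping gives
\[
\sum_{k<n}\gamma^k\E\Delta_A(S_k,u_k)=\sum_{k<n}\gamma^k\bigl(\E[(m_k\wedge A)+c_{u_k}]-\rho_A\bigr)+\gamma^n\E h_A(S_n).
\]
The last term tends to zero if $\gamma<1$, and it is bounded if $A<\infty$.

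It remains to treat $\gamma=1$ and $A=\infty$. If $J(\pi)=\infty$, the average residual is also infinite, because $h\ge0$. Otherwise, note that the age starts at one and grows by at most one per slot, so $m_n^2\le2\sum_{k\le n}m_k$. This gives $\E m_n^2=O(n)$, and hence $\E h(S_n)=o(n)$.

In all cases, $J_A(\pi)=\rho_A+\langle\E\Delta_A(S_k,u_k)\rangle$. The residual is nonnegative and vanishes for a minimizing policy. Thus $\rho_A=J_A^*$, and \eqref{eq:regret} follows.\qed

\section{Proof of Lemma \ref{lem:cones}}\label{app:cones}

Let $m\le A$. The clipped successors of $s$ differ from $R_us$ and from $s$, respectively, by at most one in each coordinate. By Lemma \ref{lem:value} and \eqref{eq:frozen},
\[
\Delta_A(s,u)=\gamma p_u\bigl(F_u(s)-F(s)\bigr)+O(1),
\]
uniformly in $A$. Hence $\Delta_A(s,u)\le1$ implies
\begin{equation}\label{eq:near-min}
F_u(s)-F_v(s)\le C\qquad\text{for every action }v .
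\end{equation}
Put $\sigma_*=p_1/\lambda_0$. On the ray $b=\sigma_*d$ with $d>0$, we have $F_0=F_1$. By \eqref{eq:F02}, the difference $F_0-F_2$ on this ray has the sign of
\[
\lambda_0\chi-\lambda_1p_1(\lambda_0-\lambda_2)=(\lambda_0\Lambda+\lambda_1p_1)(\lambda_2-\lambda_J).
\]

Suppose that $\lambda_2>\lambda_J$. Then $\chi>0$. By \eqref{eq:differences}, $F_0-F_2$ is a positive multiple of $\sigma_2d-b$, and $F_2-F_1$ is a positive multiple of $\sigma_1d-b$. Evaluating both on the ray gives $0<\sigma_1<\sigma_*<\sigma_2$. Applying \eqref{eq:near-min} to these two differences gives \eqref{eq:regular}.

Suppose that $\lambda_2\le\lambda_J$, so that $\sigma_1=\sigma_2=\sigma_*$. For $u\in\{0,1\}$, the claim follows from \eqref{eq:near-min} and \eqref{eq:F01}. For $u=2$, both $F_2-F_0$ and $F_2-F_1$ are nonnegative on the ray. As linear functions of $(d,b)$, the first has a positive coefficient of $b$, and the second has a positive coefficient of $d$. Therefore
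\[
F_2-F_0\ge\epsilon(b-\sigma_*d),\qquad F_2-F_1\ge\epsilon(\sigma_*d-b).
\]
Together with \eqref{eq:near-min}, these bounds give $|b-\sigma_*d|\le D$ for a suitable $D$.\qed

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

An excursion needs at least $n-M$ slots to reach age $n$. Lemma \ref{lem:return} therefore gives the preliminary bound
\begin{equation}\label{eq:crude}
G(\{m\ge n\})\le Ce^{-\epsilon n},\qquad n\ge1 .
\end{equation}
By definition, $G=1$ on $\K$. Outside $\K$, it satisfies the balance equation $G(s)=\sum_{s'}G(s')P(s',s)$, where $P$ is the transition matrix of the policy. Put $w(d):=G(d+1,1)$ for $d\ge1$. We apply the balance equation to three types of states.

\emph{States with $d\ge1$ and $b\ge2$.} Such a state can be entered only through a failure at $(m-1,b-1)$. At most $M$ states with a given gap lie in $\K$, and they affect the product of failure probabilities by a bounded factor. Thus \eqref{eq:run} gives
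\begin{equation}\label{eq:G-interior}
G(d+b,b)\le Cw(d)e^{-I(d,b)},\qquad d,b\ge1 .
\end{equation}

\emph{States with $d=0$.} Let $n\ge M$. The state $(n+1,n+1)$ is entered through a sensing failure at $(n,n)$, or through a successful communication at a state $(d+n,n)$ with $d\ge1$. In the second case, regularity gives $\sigma_1d\ge n-D$, so $I(d,n)\ge\ell_1(n-D)\ge\ell_0n-C$. By \eqref{eq:crude} and \eqref{eq:G-interior},
\[
e^{\ell_0(n+1)}G(n+1,n+1)\le e^{\ell_0n}G(n,n)+C\sum_{d\ge(n-D)/\sigma_1}w(d)\le e^{\ell_0n}G(n,n)+Ce^{-\epsilon n}.
\]
Summing over $n$ gives
\begin{equation}\label{eq:G-diagonal}
G(n,n)\le Ce^{-\ell_0n},\qquad n\ge1 .
\end{equation}

\emph{States with $b=1$.} Let $n\ge M$. The state $(n+1,1)$ can be entered in three ways.
\begin{itemize}
\item Sensing succeeds at $(n,n)$. By \eqref{eq:G-diagonal}, this contributes at most $Ce^{-\theta n}$.
\item The joint action succeeds at $(d+n,n)$ with $d\ge1$. By \eqref{eq:I-lower}, \eqref{eq:crude}, and \eqref{eq:G-interior}, these terms contribute at most $Ce^{-\theta n}\sum_dw(d)\le Ce^{-\theta n}$.
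\item Sensing succeeds at $(n,n-d)$ with $1\le d<n$. Regularity requires $\kappa d\le n+D$, so \eqref{eq:I-exact} holds for $b=n-d$ up to a bounded error.
\end{itemize}
With $v(n):=e^{\theta n}w(n)$, we obtain
\begin{equation}\label{eq:recursion}
v(n)\le C+C\sum_{\substack{1\le d<n\\ \kappa d\le n+D}}v(d)\exp\bigl[-(\bar\ell-\theta)\sigma_2d-(\ell_0-\theta)(n-\kappa d)\bigr].
\end{equation}
After enlarging $C$, this holds for every $n\ge1$.

To solve the recursion, let $\bar v(x)$ be the maximum of $1$ and of all $v(n)$ with $1\le n\le x$. Put
\[
x_*:=\frac{D+\kappa}{\kappa-1},\qquad f(y):=\bar v(x_*+y),\quad y\ge0 .
\]
The function $f$ is nondecreasing, $v(n)\le f(n)$, and $f(1)\le C$ by \eqref{eq:crude}. If $n\le x_*+y$, every index $d$ in \eqref{eq:recursion} satisfies $d+1\le x_*+y/\kappa$.

\emph{Case $\bar\ell>\ell_0$.} The exponential factor in \eqref{eq:recursion} is $e^{-(\bar\ell-\ell_0)\sigma_2d}$. Induction on $n$ gives
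\[
v(n)\le C\prod_{d<n}\bigl(1+Ce^{-(\bar\ell-\ell_0)\sigma_2d}\bigr).
\]
The product converges, so $f$ is bounded.

\emph{Case $\bar\ell<\ell_0$.} The exponential factors are $e^{-(\ell_0-\theta)(n-\kappa d)}$ with $n-\kappa d\ge-D$, and their sum is bounded. Hence $f(y)\le Cf(y/\kappa)$. Iterating $\lceil\log_\kappa y\rceil$ times gives $f(y)\le Cy^C$ for $y\ge1$. Together with \eqref{eq:G-interior} and \eqref{eq:G-diagonal}, this proves \eqref{eq:pointwise}.

\emph{Case $\bar\ell=\ell_0$.} The exponential factors equal one. Since $v(d)\le\int_d^{d+1}\bar v(t)\,dt$,
\[
f(y)\le C+C\int_0^{y/\kappa}f(t)\,dt .
\]
We iterate this inequality. The remainder tends to zero because $f$ is locally bounded, and we obtain
\[
f(y)\le C\sum_{j\ge0}\frac{(Cy)^j}{j!\,\kappa^{j(j+1)/2}} .
\]
For $y\ge3$, put $z=\log(y/\log y)$. Completing the square gives
\[
y^j\kappa^{-j^2/2}=(\log y)^j\exp\Bigl(jz-\frac{j^2}{2}\log\kappa\Bigr)\le(\log y)^je^{\Phi(y)}.
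\]
Summing the exponential series yields $f(y)\le Cy^Ce^{\Phi(y)}$.

Finally, \eqref{eq:I-lower}, \eqref{eq:G-interior}, and \eqref{eq:G-diagonal} give, in all three cases,
\[
G(\{m=n\})\le Ce^{-\theta n}\Bigl(1+f(n)\sum_{d=1}^{n-1}e^{-(\bar\ell-\theta)\min\{n-d,\ \sigma_2d\}}\Bigr).
\]
The sum is at most $n$, and it is bounded if $\bar\ell>\ell_0$. Thus $G(\{m=n\})\le e^{-\theta n+\Phi(n)+C\zeta(n)}$ for large $n$. The increments of $\Phi$ and $\zeta$ tend to zero, so summing over $n\ge A$ changes this bound by only a constant factor.\qed

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Put $n_0:=M_1$. Call a sequence of integers $n_1,\dots,n_N$ with $n_N=n$ a \emph{cascade} if
\begin{equation}\label{eq:cascade}
n_i\ge\kappa n_{i-1}+D+1,\qquad i=1,\dots,N .
\end{equation}
Associate with it the outcome sequence of length $n-m$ in which exactly the slots $n_1-m,\dots,n_{N-1}-m$ succeed.

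Under this outcome sequence, a regular policy delivers nothing. Indeed, suppose that nothing has been delivered before time $n_i-m$. The monitor age at that time is $n_i$. The gap is less than $n_0$ if $i=1$, and it equals $n_{i-1}$ otherwise. By \eqref{eq:cascade}, $b=n_i-d>\sigma_2d+D$, so only sensing is regular. For $i<N$, the prescribed success leads to $(n_i+1,1)$, which continues the induction. For $i=N$, the inequality $b>\sigma_2d$ gives $b\ge\beta n$. Every cascade therefore produces the event in the lemma, and distinct cascades give disjoint events.

The states along this path do not depend on the policy. We bound the conditional probability of each prescribed outcome by its minimum over the regular actions. By \eqref{eq:run}, the first run of failures has probability at least $e^{-\ell_0n_1-C}$, because its gap is bounded. The run with gap $n_i$ has probability at least $e^{-I(n_i,n_{i+1}-n_i)-C}$. Each prescribed success has probability $\lambda_0$. By \eqref{eq:I-exact}, the cascade has probability at least
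\begin{equation}\label{eq:cascade-prob}
\exp\Bigl[-CN-\theta n-(\ell_0-\theta)n_1-\sum_{i=1}^{N-1}\bigl((\bar\ell-\theta)\sigma_2n_i+(\ell_0-\theta)(n_{i+1}-\kappa n_i)\bigr)\Bigr].
\end{equation}

\emph{Case $\bar\ell>\ell_0$.} Take $N=1$. Then \eqref{eq:cascade-prob} equals $e^{-\ell_0n-C}$.

\emph{Case $\bar\ell<\ell_0$.} Starting from $n$, apply the map $y\mapsto\lfloor(y-D-1)/\kappa\rfloor$ for as long as the result is at least $\kappa M_1+D+1$. In increasing order, the resulting values form a cascade with $N=O(\log n)$, $n_1=O(1)$, and $n_{i+1}-\kappa n_i=O(1)$. Since $\bar\ell=\theta$, the bound \eqref{eq:cascade-prob} is $e^{-\theta n-O(\log n)}$.

\emph{Case $\bar\ell=\ell_0$.} Every cascade has probability at least $e^{-\theta n-CN}$, so it suffices to count cascades. Put $z=\log(n/\log n)$, $j=\lfloor z/\log\kappa\rfloor$, and $N=j+1$. For $i=1,\dots,j$, set
\[
n_i=\lceil\kappa n_{i-1}\rceil+D+1+e_i,\qquad e_i\in\mathbb Z,\quad 0\le e_i\le\frac{n}{2j\kappa^{j+1-i}} .
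\]
Since $\kappa^j\le n/\log n$, every such choice satisfies, for large $n$,
\[
\kappa n_j+D+1\le C\kappa^j+\sum_{i=1}^je_i\kappa^{j+1-i}\le\frac{Cn}{\log n}+\frac n2\le n .
\]
Appending $n_N=n$ therefore gives a cascade, and different choices give different cascades. An interval $[0,y]$ contains at least $y$ integers, so the number of choices is at least
\[
\Bigl(\frac{n}{2j}\Bigr)^j\kappa^{-j(j+1)/2}
=\exp\Bigl(jz-\frac{j^2}{2}\log\kappa+O(\log n)\Bigr)
=e^{\Phi(n)+O(\log n)} .
\]
Multiplying by $e^{-\theta n-CN}$, with $N=O(\log n)$, completes the proof.\qed

\end{document}
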